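# Point Process Estimation from Sorted Rows: The Optimal Exponent of the Dimension Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**
He, Harchaoui, Wang and Song proposed a fully randomized Mirror Prox algorithm for point process estimation, whose iterations read only part of the data. We ask how little an algorithm can read. We consider likelihoods with $n$ nonnegative parameters, a nonnegative design matrix, total count $N$, and at most a linear penalty. An algorithm may query an entry of the normalized matrix, or the $k$-th largest entry of a row. For small $\varepsilon$, we prove that expected objective error $\varepsilon N$ requires $\Omega(n^{3/2}/\varepsilon)$ queries. A stochastic EM algorithm needs $O(n^{3/2}\varepsilon^{-2}\log n)$ expected queries on every instance. Under a growth condition that the hard instances satisfy, it matches the lower bound up to one logarithm. For Hawkes networks with $p$ users and a common, known exponential kernel, these queries are cheap, and the expected running time is $O(N\log p+p^{5/2}\varepsilon^{-2}\log^2p)$. One standard gradient evaluation costs order $Np$. Finally, any algorithm that lowers the exponent $5/2$, even at a small fixed $\varepsilon$, beats direct search on 99% of the queries of a random sparse triangle problem.

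**Keywords** Point process · Query complexity · Lower bound · Stochastic EM · Hawkes process

Maximum likelihood estimation for a point process with linear intensity takes the form

$$\min_{x\in\mathbb R^n_+}\ f(x):=s^Tx-\sum_{i=1}^m c_i\log(a_i^Tx).\tag{1}$$

Here $s>0$, $c_i>0$, and the rows $a_i\ge0$ are nonzero. We write $N=\sum_ic_i$ and denote the optimal value by $f_*$. A weighted $\ell_1$ penalty is linear on the orthant, so we absorb it into $s$.

He et al. [1] solve (1), with general convex penalties, through a saddle point reformulation. For large $m$ and $n$ they propose a *fully randomized* method, whose iterations use one block of rows and one block of columns. They apply it to influence estimation in a Hawkes network, with one block per user. In that application $N$ events among $p$ users generate about $Np$ matrix entries, so a pass over the blocks costs $p$ times as much as reading the events.

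Randomization could go further, by sampling inside the rows. We determine how much this can save. The Hawkes model suggests the right form of access: its rows are expensive to write down, but they can all be kept sorted in nearly linear time.

**Related Work** The randomized method of [1] has an $O(1/\sqrt t)$ guarantee for a saddle point residual, under boundedness assumptions. A guarantee in objective value is left open there. The EM algorithm reaches error $\varepsilon N$ in $O(\varepsilon^{-1}\log n)$ full passes [2–4]. Soft-Bayes [5] and stochastic dual averaging [6] sample whole rows and take time $\tilde O(n^2/\varepsilon^2)$. To our knowledge, $n^2$ is the best previous dependence on $n$ among bounds free of $m$ and of the magnitudes of the entries. Sampling individual entries is well established for bounded bilinear problems [7], but the gradient of (1) is unbounded.

For exponential Hawkes models, the classical recursion [8] evaluates the likelihood and its gradient in $O(Np)$ operations when $N\ge p$; see [9]. Later work parallelizes this recursion [10], or assumes a factorized influence matrix and sparse sequences [11]. Applying [5,6] user by user gives a cost of order $p^3/\varepsilon^2$.

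Several of our ingredients are classical. The outer loop is stochastic EM [12] with add-one smoothing, analyzed through the EM inequalities of [2,3] and a standard estimate for Laplace's rule (see [13]). Combining sorted and random access goes back to Fagin [14], who found a square-root cost for top-$k$ search in two independent lists. Our sampler tightens a rejection envelope, as in [15]. It also splits a distribution into an explicit part and a presampled part, as topic model samplers do [16]. The lower bound uses Assouad's method [17].

**Main Contributions** For (1) with entry and rank queries, we prove an unconditional $\Omega(n^{3/2}/\varepsilon)$ lower bound for small $\varepsilon$ (Theorem 2). We give an algorithm with the same exponent of $n$ on all instances, which also has the same exponent of $\varepsilon$ under a growth condition (Theorem 1). For exponential Hawkes networks, it lowers the dependence on the number of users from $p^3$ to $p^{5/2}$, starting from the raw events (Theorem 3). A reduction gives conditional evidence that $5/2$ is optimal for unrestricted algorithms as well (Theorem 4).

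## 1 Likelihood Models and Data Access

We first describe the motivating model, and then the form of access that it suggests.

### 1.1 Motivating Example

**Example 1** *(Hawkes Network)* We observe events $(t_\nu,u_\nu)$, with times $0\le t_1<\dots<t_N<T$ and users $u_\nu\in[p]$. We assume that $p\ge2$ and that every user has an event. Time is scaled so that the kernel is $e^{-t}$. For an $\ell_1$ weight $\gamma\ge0$, put

$$R_j(t)=\sum_{\nu:\,u_\nu=j,\ t_\nu<t}e^{-(t-t_\nu)},\qquad s_j=\gamma+\sum_{\nu:\,u_\nu=j}\bigl(1-e^{-(T-t_\nu)}\bigr).$$

The estimator of [1, Example 2] minimizes, over base rates $\mu\ge0$ and influences $\alpha\ge0$,

$$f(\mu,\alpha)=\sum_{i=1}^p\Big[T\mu_i+\sum_js_j\alpha_{ij}-\sum_{\nu:\,u_\nu=i}\log\Big(\mu_i+\sum_j\alpha_{ij}R_j(t_\nu)\Big)\Big].\tag{2}$$

Each bracket is an instance of (1) with $n=p+1$. Between events, all the ratios $R_j(t)/s_j$ decay at the same rate. Their order therefore changes only at events, and each event moves one user.

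### 1.2 Problem Statement

Set $\pi_i=c_i/N$ and $b_{ij}=a_{ij}/s_j$. An algorithm knows $s$ and $c$. It learns the matrix through two kinds of queries:

- an *entry query* $(i,j)$ returns $b_{ij}$;
- a *rank query* $(i,k)$ returns the index and value of the $k$-th largest entry of $b_i$, with ties broken by index.

The goal is a point $\hat x\ge0$ with $\mathbb E[f(\hat x)-f_*]\le\varepsilon N$.

Running times count queries, random draws, and operations on real numbers, including exponentials. An alias table [18] is built in linear time and samples a discrete distribution in constant time. We assume that one is available for $\pi$; none is needed when the $c_i$ are equal.

### 1.3 Simplex Formulation

On the probability simplex $\Delta_n$, define

$$F(z)=-\sum_i\pi_i\log(b_i^Tz),\qquad g_j(z)=\sum_i\frac{\pi_ib_{ij}}{b_i^Tz},\qquad G(z)=F(z)-\min_{\Delta_n}F.$$

Let $\varphi(r)=r-1-\log r$, and note that $\varphi(r)\ge(\sqrt r-1)^2$. If $x_j=tz_j/s_j$, then $f(x)=t-N\log t+NF(z)$. Hence

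$$f(x)-f_*=N\varphi(t/N)+NG(z).\tag{3}$$

We always have $\sum_jz_jg_j(z)=1$. A point $z^*$ minimizes $F$ exactly when $g^*:=g(z^*)\le\mathbf 1$, with equality on the support of $z^*$. The corresponding minimizer of (1) is $x_j^*=Nz_j^*/s_j$. Expanding $\varphi$ and using $s^Tx^*=N$ gives

$$f(x)-f_*=\sum_ic_i\,\varphi\Big(\frac{a_i^Tx}{a_i^Tx^*}\Big)+\sum_j(1-g_j^*)s_jx_j.\tag{4}$$

Every term on the right is nonnegative. The following condition is used only where stated.

**Assumption 1** *For some $\kappa\ge1$ and some minimizer $z^*$,*

$$\sum_j\big(\sqrt{z_j}-\sqrt{z_j^*}\big)^2\le\kappa\,G(z)\quad\text{for all }z\in\Delta_n.$$

## 2 A Fully Randomized EM Algorithm

An EM step attributes row $i$ to column $j$ with probability $z_jb_{ij}/b_i^Tz$. Algorithm 1 samples this attribution exactly, without computing the denominator. Algorithm 2 replaces the EM step by smoothed sample frequencies.

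---
**Algorithm 1** Attribution of One Row

**Input:** a row $b\ne0$, and $z\in\Delta_n$ with $z>0$

**for** $k=1,\dots,n+1$ **do**

1. Let $\theta$ be the $k$-th largest entry of $b$, or $0$ if $k=n+1$. Let $H=\sum_jz_j(b_j-\theta)_+$.
2. With probability $H/(H+\theta)$, **return** an index $j$ drawn proportionally to $z_j(b_j-\theta)_+$.
3. Otherwise draw $j\sim z$, query $b_j$, and **return** $j$ with probability $\min\{b_j,\theta\}/\theta$.

---
**Algorithm 2** Fully Randomized EM

**Input:** $z^1\in\Delta_n$ with $z^1>0$, batch size $M\ge n$, number of steps $K$

**for** $t=1,\dots,K$ **do**

1. Draw $M$ independent rows from $\pi$, and apply Algorithm 1 to each with $z=z^t$.
2. Let $C_j$ count the calls that return $j$, and set $z_j^{t+1}=(1+C_j)/(n+M)$.

**Output:** $\bar z=K^{-1}\sum_{t=1}^Kz^t$ and $\hat x_j=N\bar z_j/s_j$

---

**Theorem 1** *Let $n\ge2$ and $0<\varepsilon\le1$, and start from the uniform vector.*

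*(i) On every instance of (1), Algorithm 2 with $M=\lceil2n/\varepsilon\rceil$ and $K=\lceil2\varepsilon^{-1}\log n\rceil$ satisfies $\mathbb E[f(\hat x)-f_*]\le\varepsilon N$. Its expected number of queries and operations is*

$$O\big(n^{3/2}\varepsilon^{-2}\log n\big).$$

*(ii) Under Assumption 1 with known $\kappa$, successive runs with doubling batch sizes reach the same accuracy at expected cost*

$$O\big(\kappa\,n^{3/2}\varepsilon^{-1}\log(n/\varepsilon)\big).$$

The proof is in Appendix A.

**Remark 1** An individual attribution can be expensive when the current point explains its row badly. The proof shows that many such rows force a large objective gap. The convergence bound then controls the cost of sampling, which averages $O(\sqrt n)$ per attribution.

## 3 A Lower Bound for All Query Algorithms

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge144$ and $0<\varepsilon\le10^{-6}$. Consider the instances of (1) with $n$ variables, $s=\mathbf 1$ and $c=\mathbf 1$ that satisfy Assumption 1 with $\kappa=8$. Suppose that a randomized algorithm achieves $\mathbb E[f(\hat x)-f_*]\le\varepsilon N$ on all of them. Then, on one of them, its expected number of entry and rank queries is at least*

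$$c_0\,n^{3/2}/\varepsilon.$$

The proof is in Appendix B. In the hard instance, order $n$ coordinates each have their own rows. The optimal value of such a coordinate depends on the fraction of its rows that also meet one of about $\sqrt n$ shared columns. Estimating that fraction takes order $1/\varepsilon$ rows. Each row takes order $\sqrt n$ queries, because the shared entry is hidden among entries of equal size whose coordinates vanish at the optimum.

**Remark 2** Theorem 2 places no restriction on computation or memory. It covers the algorithms of [1] with any blocks, stepsizes or proximal setup, and any accelerated or variance-reduced variant, when cost is measured in entries read. Together with Theorem 1, it identifies $3/2$ as the optimal exponent of $n$. For $\kappa=8$, the bounds agree in both parameters up to the factor $\log(n/\varepsilon)$.

**Remark 3** Rank queries are a real assumption in Theorem 1. For an unstructured dense matrix, sorting a row costs at least as much as reading it. The next section shows that in Example 1 they cost only a logarithm.

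## 4 Application to Social Network Estimation

### 4.1 Running Time

**Theorem 3** *Given any event sequence in Example 1, any $\gamma\ge0$ and $0<\varepsilon\le1$, one can solve (2) with expected error at most $\varepsilon N$ in expected time*

$$O\big(N\log p+p^{5/2}\varepsilon^{-2}\log^2p\big).$$

*Proof* The normalized row of event $\nu$ is $(1/T,R_1(t_\nu)/s_1,\dots,R_p(t_\nu)/s_p)$. The key $e^tR_j(t)/s_j$ changes only at events of user $j$. Sweep through the events, keeping the keys in two balanced search trees. One is ordered by user. The other is ordered by key and stores subtree sizes. Path copying [19] retains all $N$ versions in total time $O(N\log p)$.

Either kind of query now takes time $O(\log p)$; one extra search locates the constant entry $1/T$ in the order. Apply Theorem 1(i) to each bracket of (2). A user with $N_i$ events contributes expected error at most $\varepsilon N_i$, and $\sum_iN_i=N$. □

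For fixed $\varepsilon$ and $N\ge p^2$, the whole computation is faster than one standard gradient evaluation by a factor $\Omega(\sqrt p/\log^2p)$.

### 4.2 A Barrier for Unrestricted Algorithms

Theorem 2 does not prevent an algorithm for (2) from sharing work among users. We address such algorithms by a reduction.

Let $q\ge2$. A *matching instance* consists of sets $S_1,\dots,S_{q^2}\subseteq[q^2]$ of size $q$, and two $q^2\times q^2$ tables $r,r'$ with entries in $[q]$. It asks for the $q^4$ bits

$$Z_{i\ell}=\mathbf 1\{\,r_{i\ell}=r'_{j\ell}\text{ for some }j\in S_i\,\}.$$

Direct search takes $O(q^5)$ operations. Call the instance *regular* if

- every $j$ belongs to at most $2q$ sets, and
- every row of $r$ agrees with each other row of $r$, and with each row of $r'$, in at most $2q$ positions.

For independent uniform sets and entries, each of these counts is binomial with mean $q$. By Chernoff's bound, a random instance is regular with probability $1-O(q^4e^{-q/3})$.

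**Theorem 4** *From a regular matching instance one can construct, in time $O(q^4)$, an instance of (2) with $\gamma=0$, $p=3q^2$ users and $N\le206q^4$ events, with the following property. Thresholding $q^4$ coordinates of any feasible $(\hat\mu,\hat\alpha)$ recovers all but at most*

$$20\,\big(f(\hat\mu,\hat\alpha)-f_*\big)$$

*of the bits $Z_{i\ell}$.*

*Consequently, suppose that an algorithm solves (2) with expected error $10^{-6}N$ in expected time $O(p^\vartheta)$ whenever $N\le23p^2$, where $\vartheta\ge2$. Then, for large $q$, an expected 99% of the bits of a random matching instance can be computed in expected time $O(q^{2\vartheta})$.*

The proof is in Appendix C.

**Remark 4** Join $i$ to the elements of $S_i$, join $i$ to $(\ell,r_{i\ell})$, and join $j$ to $(\ell,r'_{j\ell})$. The bits $Z_{i\ell}$ say which edges of the second type lie in triangles. This is an All-Edges Sparse Triangle problem [20], with parts of sizes $q^2,q^2,q^3$ and density $1/q$.

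We know no algorithm with exponent below $5$ for it, even for 99% of the answers on random inputs. If none exists, the exponent $5/2$ in Theorem 3 is optimal. This hypothesis is unproved and deserves caution. Direct search was recently beaten when one part is much smaller than both others [21,22], although those results do not cover the present shape.

## 5 Conclusion

With entry and rank queries, the optimal exponent of the dimension for (1) is $3/2$. Under Assumption 1 with $\kappa=8$, the complexity is $n^{3/2}/\varepsilon$ up to one logarithm. Exponential Hawkes networks supply these queries cheaply, which gives the exponent $5/2$ in the number of users. Its optimality among unrestricted algorithms remains conditional. Two further questions are the dependence on $\varepsilon$ without a growth condition, whose exponent lies between $1$ and $2$, and the extension of Theorem 1 to the nonlinear penalties of [1].

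## A Convergence and Cost of Fully Randomized EM

We need three lemmas. The first is classical [2,3], and we include its proof.

**Lemma 1** *Let $z\in\Delta_n$ be positive, and let $g=g(z)$. Then*

$$\sum_jz_j(g_j\log g_j-g_j+1)\ \le\ G(z)\ \le\ \sum_jz_j^*\log g_j.$$

*Proof* Write $\lambda_i=b_i^Tz$ and $\lambda_i^*=b_i^Tz^*$. The point $z'_j=z_jg_j$ lies in $\Delta_n$. Jensen's inequality gives

$$\log(b_i^Tz'/\lambda_i)\ge\sum_j(z_jb_{ij}/\lambda_i)\log g_j.$$

Averaging over $\pi$ yields $G(z)\ge F(z)-F(z')\ge\sum_jz_jg_j\log g_j$. This is the first inequality, since $\sum_jz_j(1-g_j)=0$.

If $z_j^*>0$, the weights $\pi_ib_{ij}/\lambda_i^*$ sum to one over $i$. Hence

$$\log g_j\ge\sum_i(\pi_ib_{ij}/\lambda_i^*)\log(\lambda_i^*/\lambda_i).$$

Multiply by $z_j^*$ and sum over $j$. □

**Lemma 2** *Algorithm 1 returns $j$ with probability $z_jb_j/b^Tz$. Given an alias table for $z$, its expected cost is $O(\sqrt\rho)$, where $\rho=\|b\|_1/b^Tz\ge1$.*

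*Proof* Conditionally on being reached, round $k$ returns $j$ with probability

$$\frac{z_j(b_j-\theta)_++z_j\min\{b_j,\theta\}}{H+\theta}=\frac{z_jb_j}{H+\theta}.$$

A round with $\theta=0$ always returns. This proves the claim about the distribution.

Since $H\le b^Tz$ and $\theta\le\|b\|_1/k$, round $k$ returns with probability at least $k/(k+\rho)$. For $k\ge\sqrt\rho$ this is at least $1/(1+\sqrt\rho)$. The expected number of rounds is therefore at most $1+2\sqrt\rho$.

Each round makes at most two queries. From round $k$ to round $k+1$, the value $H$ increases by the drop in $\theta$ times the $z$-mass of the top $k$ indices, so it can be updated in constant time. The draw in line 2 occurs at most once and costs $O(k)$. □

Let $D(z)=\sum_jz_j^*\log(z_j^*/z_j)\ge0$.

**Lemma 3** *Consider one step $z\mapsto z^+$ of Algorithm 2, with $\min_jz_j\ge1/(n+M)$. Then*

$$\mathbb E\,D(z^+)\le D(z)-G(z)+n/M,\tag{5}$$

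*and the expected cost of the step is*

$$O\Big(M\sqrt{2n+(n+M)G(z)}\Big).\tag{6}$$

*Proof* By Lemma 2, $C_j$ is binomial with parameters $M$ and $\eta=z_jg_j$. If $z_j^*>0$, then $\eta>0$, and

$$\mathbb E\frac1{1+C_j}=\frac{1-(1-\eta)^{M+1}}{(M+1)\eta}\le\frac1{(M+1)\eta}.$$

Jensen's inequality gives $\mathbb E\log(1+C_j)\ge\log((M+1)\eta)$. Thus

$$\mathbb E\log(z_j^+/z_j)\ge\log g_j-\log\frac{n+M}{M+1}\ge\log g_j-\frac nM.$$

Summing with weights $z_j^*$ and applying Lemma 1 proves (5).

For a row drawn from $\pi$, we have $\mathbb E\rho=\sum_jg_j$. Every $g\ge0$ satisfies $g\le(g\log g-g+1)+e-1$. The first inequality of Lemma 1 and the lower bound on $z$ therefore give

$$\sum_jg_j\le2n+(n+M)G(z).$$

Now (6) follows from Lemma 2 and concavity of the square root. The alias table and the update cost $O(n)\le O(M)$. □

We now prove Theorem 1. By (3) and convexity, it suffices to bound the average of $\mathbb E\,G(z^t)$ by $\varepsilon$.

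*Part (i).* We have $D(z^1)\le\log n$, and every iterate satisfies the hypothesis of Lemma 3. Summing (5) gives

$$\frac1K\sum_{t=1}^K\mathbb E\,G(z^t)\le\frac{\log n}K+\frac nM\le\varepsilon.$$

By (6) and concavity, the total expected cost is $O\big(KM\sqrt{2n+(n+M)\varepsilon}\big)=O(KM\sqrt n)$.

*Part (ii).* We use a standard comparison between the Kullback–Leibler and Hellinger divergences (see [23]):

$$2v^2\log v-v^2+1\le\big(2+\log\max\{v^2,1\}\big)(v-1)^2,\qquad v\ge0.\tag{7}$$

To check it, subtract the left side from the right. For $v\le1$, the difference has derivative $4(v-1-v\log v)\le0$ and vanishes at $1$. For $v\ge1$, it equals $(v-1)(3v-1)-2(2v-1)\log v$. This is at least $(v-1)^3/v$, because $2\log v\le v-1/v$.

Put

$$J=\lceil\log_2(3/\varepsilon)\rceil,\qquad\Lambda=2+\log(n+2^Jn),\qquad K=\lceil2\kappa\Lambda\rceil.$$

For $k=0,\dots,J$, run $K$ steps with $M=2^kn$, starting from the last iterate of the preceding run. Return the output of the last run.

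Apply (7) with $v^2=z_j^*/z_j$, multiply by $z_j$, and sum. With Assumption 1, this shows that every iterate satisfies $D(z)\le\kappa\Lambda G(z)\le KG(z)/2$. During run $k$, (5) therefore gives

$$\mathbb E\,D(z^{t+1})\le(1-2/K)\,\mathbb E\,D(z^t)+2^{-k}.$$

We claim that run $k$ starts with $\mathbb E\,D\le2K2^{-k}$. This holds for $k=0$. If it holds for $k$, then the run ends with

$$\mathbb E\,D\le(2e^{-2}+1/2)K2^{-k}\le2K2^{-(k+1)},$$

which proves the claim.

Summing (5) now bounds the average expected gap in run $k$ by $3\cdot2^{-k}$. For $k=J$ this is at most $\varepsilon$. By (6), run $k$ has expected cost $O(K2^kn^{3/2})$. Summing over $k$ completes the proof. □

## B Proof of the Query Lower Bound

Set

$$q=\lfloor\sqrt n/2\rfloor\ge6,\qquad d=\Big\lfloor\frac1{102\sqrt\varepsilon}\Big\rfloor\ge4,\qquad\delta=\frac1d,\qquad Q=\frac{q^3}{2^{16}\delta^2}.$$

Let $L\ge16Q^2$ be a multiple of $2qd$. Also put $\beta=16q$ and $w=1/(4q^2)$.

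**The columns** There are $q$ blocks of consecutive columns. Block $k$ consists of a *hub* $(k,0)$ and *decoys* $(k,1),\dots,(k,q)$. There are also $q^2$ pairs of *private* columns, divided into $q$ groups of $q$ pairs. This uses $3q^2+q\le n$ columns. The remaining columns are zero.

**The rows** Each hub has $2qL$ *anchor rows*, equal to its unit vector.

Each private column has $L$ *test rows*, and each test row has a label $v\in\{0,\dots,q\}$. For a private column in group $r$, the row has entry $\beta$ in that column and exactly one entry $1$ in each block. In block $k$, this entry is at the hub if $v=k$, and at the decoy $(k,r)$ otherwise. All other entries are zero.

A fraction $\tau$ of the column's labels is nonzero, split equally among $1,\dots,q$. Each pair $e$ has an independent uniform sign $\sigma_e$. Its first column has $\tau=\frac12+\sigma_e\delta$, and its second has $\tau=\frac12-\sigma_e\delta$. The labels of each column are placed in an independent, uniformly random order.

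Under $\pi$, the anchor rows of one hub have total weight $1/(2q)$. The test rows of one private column have total weight $w$.

**Lemma 4** *Every such instance satisfies Assumption 1 with $\kappa=8$. Call a pair misordered by $z$ if its column with the larger $\tau$ has at least as large a coordinate as the other. If $z$ misorders a fraction $\psi$ of the pairs, then $G(z)\ge\psi\delta^2/2592$.*

*Proof* We first find a minimizer. Restrict $F$ to points with a common value $\xi$ on the hubs, a common value $u_\pm$ on the private columns with $\tau=\frac12\pm\delta$, and zero elsewhere. The restricted minimizer $z^*$ has $\xi,u_+,u_->0$, since $F$ is otherwise infinite. By symmetry, $g^*$ is constant on each of these three classes. Stationarity and $\sum_jz_j^*g_j^*=1$ make all three constants equal to one.

The anchor rows give $\xi\ge1/(2q)$, and clearly $\xi\le1/q$. For a private column, the condition $g_j^*=1$ reads

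$$\frac{1-\tau}u+\frac{\tau\beta}{\beta u+\xi}=\frac1w,\qquad\text{that is,}\qquad u=w\Big(1-\frac{\tau\xi}{\beta u+\xi}\Big).\tag{8}$$

Since $\tau\le3/4$, we get $w/4\le u_\pm\le w$. Every test row thus has $b_i^Tz^*\ge\beta w/4=1/q$. A decoy meets rows of total weight at most $2qw=1/(2q)$, so it has $g_j^*\le1/2$. Hence $z^*$ minimizes $F$ on all of $\Delta_n$.

The left side of the first equation in (8) decreases in both $u$ and $\tau$. Therefore $u_+<u_-$, and the second equation gives

$$u_--u_+\ge\frac{2\delta w\,\xi}{\beta u_-+\xi}\ge\frac{2\delta w}9.\tag{9}$$

Now take any $z\in\Delta_n$, and put $D_r=\sum_kz_{(k,r)}$ for $r\ge1$. Let $\ell$ be a private column in group $r$. Its rows with label $0$ have total weight at least $w/4$, and they satisfy $b_i^Tz=\beta\tilde z_\ell$, where $\tilde z_\ell=z_\ell+D_r/\beta$. Let $Y$ be the mass of $z$ on decoys and zero columns. In (4), keep the anchor rows, the rows with label $0$, and the last sum. This gives

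$$G(z)\ge\frac12\sum_k\big(\sqrt{z_{(k,0)}}-\sqrt\xi\big)^2+\frac14\sum_\ell\big(\sqrt{\tilde z_\ell}-\sqrt{z_\ell^*}\big)^2+\frac Y2.\tag{10}$$

For each private column,

$$\big(\sqrt{z_\ell}-\sqrt{z_\ell^*}\big)^2\le2\big(\sqrt{\tilde z_\ell}-\sqrt{z_\ell^*}\big)^2+2D_r/\beta.$$

The last terms sum to at most $Y/4$. So (10) implies Assumption 1 with $\kappa=8$.

The columns of a pair share the same $D_r$. A misordered pair therefore has $\tilde z_+\ge\tilde z_-$. By (9), its contribution to (10) is at least

$$\frac18\big(\sqrt{u_-}-\sqrt{u_+}\big)^2\ge\frac{(u_--u_+)^2}{32w}\ge\frac{\delta^2}{2592\,q^2}.\qquad\square$$

**Queries as tests** A *test* asks whether a given row has a given label $k\ge1$. Every query can be simulated with at most one test. This is clear for entry queries. For rank queries, note that a test row has one $1$ and $q$ zeros in every block, whatever its label. A given rank therefore refers to a known column outside the blocks, or to a known block $k$. In the latter case, the answer depends only on whether $v=k$.

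**Lemma 5** *Suppose instead that, given $\sigma$, the labels are drawn independently with the stated frequencies. Then an algorithm making at most $Q$ tests guesses an expected fraction at least $3/8$ of the signs wrongly.*

*Proof* Repeated tests, and tests of a row whose label has been found, carry no information. After $t<q$ distinct failed tests of a row, a new test succeeds with probability

$$\eta(\tau)=\frac\tau{q-\tau t}.$$

For $\tau\in[1/4,3/4]$ we have $1/(4q)\le\eta\le3/q\le1/2$ and $|\eta'|\le16/q$. Flipping the sign changes $\tau$ by $2\delta$. The Kullback–Leibler divergence between the two answers is thus at most

$$\frac{(\eta_1-\eta_2)^2}{\eta_2(1-\eta_2)}\le\Big(\frac{32\delta}q\Big)^2\,8q=\frac{2^{13}\delta^2}q.$$

Let $P_\sigma$ be the law of the transcript, including the algorithm's randomness. Let $\sigma^e$ be $\sigma$ with sign $e$ flipped, and let $Q_e$ count the tests on pair $e$. The chain rule gives

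$$\mathrm{KL}(P_\sigma\|P_{\sigma^e})\le2^{13}\delta^2\,\mathbb E_\sigma Q_e/q.$$

The average over $\sigma$ and $e$ is at most $2^{13}\delta^2Q/q^3=1/8$. By Pinsker's inequality and concavity, the average total variation distance is at most $1/4$. The average error probability is therefore at least $\frac12(1-\frac14)=\frac38$. □

We now prove Theorem 2. Suppose that the algorithm makes at most $Q/16$ expected queries on each of our instances. Guess $\sigma_e=+1$ exactly when the first coordinate of pair $e$ in $\hat x$ is smaller than the second. Every wrong guess comes from a pair misordered by $\hat x/\|\hat x\|_1$.

Stop the algorithm if it tries to exceed $Q$ queries. By Markov's inequality, this happens with probability at most $1/16$. The stopped algorithm examines at most $Q$ rows, whose labels are drawn without replacement from lists of length $L$. These draws can be coupled with independent draws, except with probability at most $Q^2/L\le1/16$.

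By Lemma 5, the original algorithm misorders an expected fraction at least $\frac38-\frac1{16}-\frac1{16}=\frac14$ of the pairs. Lemma 4 and (3) then give

$$\mathbb E[f(\hat x)-f_*]\ge N\delta^2/10368>\varepsilon N,$$

because $\delta^2\ge102^2\varepsilon$. This is a contradiction. Some instance therefore needs more than $Q/16=2^{-20}q^3d^2=\Omega(n^{3/2}/\varepsilon)$ expected queries. □

## C Proof of the Reduction

**The events** There are $q^2$ users of each of three types: *targets* $i$, *sources* $j$ and *markers* $\ell$. The events are arranged in slots of three kinds.

- For each $\ell\in[q^2]$ and $k\in[q]$, a *test slot* contains marker $\ell$, then the sources with $r'_{j\ell}=k$, and then the targets with $r_{i\ell}=k$.
- For each $i$ and each $j\in S_i$, there are $50q$ *training slots*, containing $j$ followed by $i$.
- Slots with a single event bring every marker to $10q$ events and every source to $150q^2$ events.

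The padding is possible because, by regularity, a source has at most $101q^2$ other events. Every target has $51q^2$ events. Thus $N=201q^4+10q^3\le206q^4$, and the list can be built in time $O(q^4)$.

Start the slots at times $0,N^3,2N^3,\dots$, space the events within a slot by $1/(10N)$, and put $T=N^4$. For every user $v$, the cost $s_v$ lies between $0.99$ times its number of events and that number. Moreover,

$$R_v(t_\nu)=k_{\nu v}+e_{\nu v},\qquad0\le e_{\nu v}\le N^{-10},$$

where $k_{\nu v}\in[0.9,1]$ if $v$ precedes event $\nu$ within its slot, and $k_{\nu v}=0$ otherwise.

We declare $Z_{i\ell}=1$ exactly when $\hat\alpha_{i\ell}\le1/(80q)$. We may assume that the total objective error is at most $N$, since the claimed bound is otherwise trivial. Fix a target $i$, and let $E_i$ be the error in its bracket of (2). It suffices to show that at most $20E_i$ of its bits are wrong.

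**Background terms** Let $\lambda_\nu^*$ and $\hat\lambda_\nu$ be the optimal and computed intensities at the events of $i$. Put

$$y_\nu=1/\lambda_\nu^*,\qquad U_v=\sum_{\nu:\,u_\nu=i}R_v(t_\nu)\,y_\nu.$$

Optimality gives $U_v\le s_v$ and $\sum_\nu y_\nu\le T$. The terms $e_{\nu v}$ therefore contribute at most $N^{-6}$ to $U_v$. By (4),

$$E_i\ge\sum_\nu\varphi(\hat\lambda_\nu y_\nu)+\sum_v(s_v-U_v)\hat\alpha_{iv}.\tag{11}$$

By (3) and $\varphi(r)\ge r/2-1$, the linear part of the bracket is at most $4N$, at both the computed and the optimal point. At both points it follows that

$$\mu_i+\sum_ve_{\nu v}\alpha_{iv}\le N^{-2}.\tag{12}$$

**The optimal solution** Marker $\ell$ shares exactly one slot with $i$. Let $\nu(\ell)$ be the event of $i$ in that slot. The constraint $U_\ell\le s_\ell$ gives

$$k_{\nu(\ell)\ell}\,y_{\nu(\ell)}\le10q,\qquad y_{\nu(\ell)}\le12q.\tag{13}$$

Call a user *foreign* if it is a target other than $i$, or a source outside $S_i$. By regularity, a foreign user $v$ shares at most $2q$ slots with $i$, and all are test slots. Since $s_v\ge0.99\cdot51q^2$,

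$$U_v\le24q^2+N^{-6}\le s_v/2.\tag{14}$$

Next let $j\in S_i$. Since $U_j\le150q^2$, one of the $50q$ corresponding training events has $k_{\nu j}y_\nu\le3q$. At that event, (12) gives

$$\frac{k_{\nu j}}{3q}\le\lambda_\nu^*\le k_{\nu j}\alpha_{ij}^*+N^{-2}.$$

Hence $0.9\,\alpha_{ij}^*\ge1/(4q)$. If $Z_{i\ell}=1$, some such $j$ precedes $\nu(\ell)$ in its slot. Then $y_{\nu(\ell)}\le4q$, and

$$U_\ell\le4q+N^{-6}\le s_\ell/2.\tag{15}$$

**Counting errors** Suppose that $Z_{i\ell}=1$ is reported as $0$. By (15), the marker's term in the last sum of (11) is at least $s_\ell/(160q)>1/20$.

Suppose that $Z_{i\ell}=0$ is reported as $1$, and write $\nu=\nu(\ell)$. Apart from the marker, only foreign users precede $\nu$ in its slot. By (12) and (13),

$$\hat\lambda_\nu y_\nu\le\frac14+W_\nu,\qquad W_\nu:=y_\nu\sum_{v\text{ foreign}}k_{\nu v}\hat\alpha_{iv}.$$

So either $W_\nu\ge1/4$, or $\varphi(\hat\lambda_\nu y_\nu)\ge\varphi(1/2)>1/20$. By (14),

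$$\sum_\nu W_\nu\le\sum_{v\text{ foreign}}U_v\hat\alpha_{iv}\le\sum_{v\text{ foreign}}(s_v-U_v)\hat\alpha_{iv}.$$

Each wrong bit thus accounts for its own share, of size at least $1/20$, of the right side of (11). Summing over the targets proves the first assertion.

For the second assertion, note that $N\le23p^2$. On a regular instance, the expected fraction of wrong bits is at most $20\cdot206\cdot10^{-6}<0.005$. Given a random instance, check the first regularity condition in time $O(q^3)$ and answer arbitrarily if it fails. Otherwise build the events and run the solver. The probability of an irregular instance tends to zero, so the expected fraction of wrong bits is below $0.01$ for large $q$. □
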